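# RBF-Weighted Graph Bandits: The Independence Number Replaces the Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic linear bandit whose $n$ users are joined by a graph, with each edge weight equal to the radial basis function (RBF) similarity of two unknown preference vectors. Such weights are normally used as a smoothness prior. We ask what they are worth as measurements of distance. For every graph $G$ and fixed dimension $d$, the minimax regret over preferences and user sequences is $\tilde\Theta(\sqrt{\alpha(G)T})$ for $T\ge n$, where $\alpha(G)$ is the independence number. No smoothness or general-position assumption is needed. For arbitrary $d$, we determine the regret up to factors polynomial in $d$ and $\log(nT)$. The parameter is then $\alpha_d(G)$, the size of the largest induced subgraph with an orthogonal representation in $\mathbb R^d$. The key step is geometric: every configuration with prescribed edge lengths can be recovered by a plurality vote of $O(\alpha_d(G)\,d\log n)$ anchors. We also give matching bounds for inexact weights.

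## 1 Introduction

In a linear bandit, an agent repeatedly selects an arm $x\in\mathbb R^d$ and receives a noisy payoff with mean $\langle x,\theta\rangle$. A recommender system faces one such problem for each of its $n$ users. Solving them separately gives a regret of order $\sqrt{nT}$ over $T$ rounds, so it is natural to share information along a graph of users [7, 23].

Yang, Dong and Toni [23] take the weight $W_{ij}$ to represent the affinity of the preference vectors $\theta_i$ and $\theta_j$. In their RBF model,

$$W_{ij}=\exp(-\rho\|\theta_i-\theta_j\|^2),\tag{1}$$

and their MovieLens and Netflix graphs are computed with this kernel from the fitted user vectors. Their algorithm GraphUCB uses the weights only through a Laplacian. However, (1) says more than that neighbours are similar: it gives the length of every edge.

This raises the following question. *If the weights satisfy (1), for how many users does the agent have to pay?* For a complete graph the answer is essentially one, because the lengths determine the preferences up to a rigid motion. A general graph can flex, and a user whose neighbours lie in a hyperplane can be reflected without changing any weight. A worst-case guarantee must cover all such degenerate configurations.

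Our contributions are as follows.

- We determine the minimax regret of every graph, up to factors polynomial in $d$ and $\log(nT)$. In fixed dimension, $n$ is replaced by the independence number.
- We bound the metric entropy of the set of all configurations with given edge lengths, for every graph and every choice of lengths.
- We characterize the regret when the weights are inexact. We also show that even the ranking of the weights gives a regret bound that is only polylogarithmic in $n$ apart from $\alpha(G)$.

The results concern regret only. Our algorithm does not run in polynomial time.

## 2 Related work

The relevant work falls into two groups: (i) bandits with graph structure, and (ii) recovery of points from distances.

In the first group, Gob.Lin [7] and GraphUCB [23] regularize with a Laplacian. Sessa et al. [20] sharpen the confidence intervals for multitask kernels, and Wu and Amini [22] treat nonlinear payoffs through an effective dimension. Saber et al. [19] use the weights as upper bounds on differences between users. In all these works the graph expresses similarity. The independence number is known to govern bandits with feedback graphs [1, 16], but there an action reveals its neighbours' payoffs. We have no such side observations.

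In the second group, classical rigidity theory counts the degrees of freedom [3] and realizations [6] of generic frameworks. Benjamini and Tzalik [5] study reconstruction from a dense or random set of distances. Latent positions can also be estimated from unweighted geometric graphs [2, 8]. We allow an arbitrary graph and points chosen after the graph, so reconstruction may be impossible. Instead we bound how much remains unknown. We know of no earlier bound of this kind in terms of the independence number.

Several of our tools are borrowed.

- Describing each solution by a short fingerprint follows the container method of Kleitman and Winston [14].
- Building a short voting list by reweighting follows boosting and sample compression [12, 17]. Our branching weights adapt the expert construction of [4].
- Counting by polynomial sign patterns follows [13, 21].
- The bandit algorithm is SquareCB [9] with the log-determinant rule of [10].

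The new ingredient is Lemma 1, which connects edge lengths to orthogonal representations and drives the voting construction.

## 3 Setting

There are $n$ users with unknown vectors $\Theta=(\theta_1,\dots,\theta_n)\in\mathbb B^n$, where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. The arm set $\mathcal D\subset\mathbb B$ is finite. The agent knows $T$, $\mathcal D$, a simple graph $G$ on the users, and the weights (1) on its edges. We write $i\sim j$ for adjacency. Unless stated otherwise, $\rho>0$ is known, so the agent knows the squared lengths $q_{ij}=-\rho^{-1}\log W_{ij}$ for $i\sim j$.

In round $t$ a user $i_t$ arrives. The agent selects $x_t\in\mathcal D$ and observes $y_t=\langle x_t,\theta_{i_t}\rangle+\eta_t$, where the noise is conditionally 1-sub-Gaussian. As in [7], the user sequence is arbitrary, which includes the uniform arrivals of [23]. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal D}\langle x-x_t,\theta_{i_t}\rangle .$$

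Let $R_T^*(G)$ be its minimax value, where the worst case is over $\Theta$, the users and the noise.

To allow inexact weights, define

$$\mathcal V_\delta=\big\{\Theta\in\mathbb B^n:\ \big|\|\theta_i-\theta_j\|^2-q_{ij}\big|\le\delta\ \text{ for all } i\sim j\big\}.$$

Let $R^*_{T,\delta}(G)$ be the minimax regret when the agent is given numbers $q_{ij}$ and knows only that $\Theta\in\mathcal V_\delta$.

An *$\epsilon$-cover* of $\mathcal V$ is a set $\mathcal C\subset\mathbb B^n$ such that each $\Theta\in\mathcal V$ has some $\Theta'\in\mathcal C$ with $\max_i\|\theta_i-\theta_i'\|\le\epsilon$. Its least size is $N(\mathcal V,\epsilon)$.

For $\kappa\ge0$, let $\alpha_{d,\kappa}$ be the largest size of a set $S$ of users that admits unit vectors $(u_i)_{i\in S}$ in $\mathbb R^d$ with

$$|\langle u_i,u_j\rangle|\le\kappa\qquad\text{for all adjacent } i,j\in S.\tag{2}$$

Put $\alpha_d=\alpha_{d,0}$ and let $\alpha$ be the independence number. Proposition 1 below shows that $\alpha\le\alpha_d\le2^{d-1}\alpha$. Throughout, $C$ denotes an absolute constant, and tildes hide logarithmic factors.

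## 4 Anchor-Based Estimator

An *anchor* is a pair $(i,z)$ with $z\in\mathbb R^d$, read as the claim that user $i$ is at $z$. The claim may be false. Given a tolerance $\tau\ge0$, anchors $(i,z)$ and $(j,z')$ *conflict* if either

- $i=j$ and $z\ne z'$, or
- $i\sim j$ and $\big|\|z-z'\|^2-q_{ij}\big|>\tau$.

Let $\chi(a,b)\in\{0,1\}$ indicate that $a$ and $b$ conflict. For $b=(j,z')$, write $b^\circ=(j,\theta_j)$ for the corresponding true anchor.

The first lemma says that, for any distribution of false claims, some anchor conflicts with those claims much more often than with their corrections.

**Lemma 1.** *Suppose that $\big|\|\theta_i-\theta_j\|^2-q_{ij}\big|\le\tau$ on every edge. Let $\nu$ be a finitely supported distribution on anchors $(j,z)$ with $\|z-\theta_j\|\ge\zeta>0$, and put $k=\alpha_{d,2\tau/\zeta^2}$. Then there is an anchor $a$, either true or in the support of $\nu$, such that*

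$$\mathbb E_{b\sim\nu}\big[\chi(a,b)-2\chi(a,b^\circ)\big]\ge\frac1{5k}.$$

*Proof.* See Appendix A.

Given a list of anchors $a_1,\dots,a_m$, define

$$c_j(z)=\sum_{s=1}^m\chi\big(a_s,(j,z)\big).$$

We estimate $\theta_j$ by a minimizer of $c_j$. When $\tau=0$, each anchor at $j$ or at a neighbour of $j$ votes for a sphere, and the estimate is the point with the most votes.

**Lemma 2.** *Let $\tau=0$, $k=\alpha_d$ and*

$$m=\big\lceil20k\big(\log n+(d+1)\log(40k)\big)\big\rceil .$$

*For every $\Theta\in(\mathbb R^d)^n$ with squared edge lengths $q$, there is a list of $m$ anchors such that, for every user $j$, the vector $\theta_j$ is the unique minimizer of $c_j$ over $\mathbb R^d$.*

*Proof.* See Appendix B.

### 4.1 Construction of the Candidate Set

The agent does not know the right list, but it can consider all lists. Exact anchors cannot simply be rounded, because rounding destroys incidences. We therefore count the possible outcomes of the vote algebraically.

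**Lemma 3.** *For $0<\epsilon\le1$,*

$$\log N(\mathcal V_0,\epsilon)\le C\,\alpha_d\,d^2\log(2n)\,\big(d\log(2nd)+\log(1/\epsilon)\big).$$

*Proof.* See Appendix C.

For inexact weights, anchors on a grid suffice.

**Lemma 4.** *Let $0<\delta\le1$, $\epsilon>0$, $0<h\le\delta/8$ and $\Lambda=\log n+d\log(3/h)$. Then*

$$\log N(\mathcal V_\delta,2\epsilon+h)\le11\,\alpha_{d,\delta/\epsilon^2}\,\Lambda^2 .$$

*Proof.* See Appendix D.

**Remark 1.** Appendix C also shows that all realizations of given edge lengths lie in finitely many rational images of $\mathbb R^{md}$. So every bar framework on $G$, generic or not, has $O(\alpha_d\,d^2\log 2n)$ degrees of freedom. For fixed $d\ge2$ this is sharp up to the logarithm. Indeed, place a maximum independent set on a sphere and all other users at its centre. This framework has at least $(d-1)\alpha$ degrees of freedom.

## 5 Algorithm

The agent computes a cover from the weights and then runs exponential weights over it.

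> **Algorithm 1.** Input: an $\epsilon$-cover $\mathcal C$ and a parameter $\gamma>0$. In each round $t$:
>
> 1. Set $w_t(\Theta')\propto\exp\big(-\tfrac14\sum_{s<t}(y_s-\langle x_s,\theta'_{i_s}\rangle)^2\big)$ for $\Theta'\in\mathcal C$.
> 2. Observe $i_t$ and form $\hat\theta_t=\sum_{\Theta'}w_t(\Theta')\,\theta'_{i_t}$.
> 3. Choose a distribution $p_t$ on $\mathcal D$ that maximizes $\mathbb E_p\langle x,\hat\theta_t\rangle+\gamma^{-1}\log\det\mathbb E_p[xx^\top]$, with the determinant taken on the span of $\mathcal D$.
> 4. Play $x_t\sim p_t$ and observe $y_t$.

The following guarantee is standard [9, 10]. We include a proof for completeness.

**Lemma 5.** *If $\Theta$ is within $\epsilon$ of $\mathcal C$, then Algorithm 1, with $\gamma$ chosen from $d,T,\epsilon$ and $|\mathcal C|$, satisfies*

$$R_T\le8\sqrt{dT\log|\mathcal C|}+4\epsilon T\sqrt d .$$

*Proof.* See Appendix E.

## 6 Analysis

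### 6.1 Regret Upper and Lower Bounds

**Theorem 1.** *For every graph, dimension, arm set and horizon,*

$$R_T^*(G)\le C\,d^2\sqrt{\alpha_dT}\,\log(2ndT).$$

*Proof.* Apply Lemma 5 to the cover of Lemma 3 with $\epsilon=1/T$. ∎

**Theorem 2.** *For every graph, dimension, arm set and horizon,*

$$R_T^*(G)\ge\frac{\operatorname{diam}\mathcal D}{12\sqrt d}\,\min\big\{T,\sqrt{\alpha_dT}\big\}.$$

*Proof.* See Appendix F.

For fixed $d$, a fixed arm set with at least two arms, and $T\ge n$, these theorems give

$$R_T^*(G)=\tilde\Theta\big(\sqrt{\alpha(G)\,T}\big).$$

**Remark 2.** Theorem 1 holds under uniform arrivals, but Theorem 2 draws users from a subset. Suppose that arrivals are uniform and $G$ contains $k$ disjoint groups of $g$ users, with no edges between different groups. Appendix F then gives the lower bound $\frac18\operatorname{diam}(\mathcal D)\,k\sqrt{gT/n}$ for $T\ge n/g$. In fixed dimension, this matches Theorem 1 up to logarithms when $\alpha$ is polylogarithmic, when $\alpha=\Omega(n)$, and for disjoint unions of equal cliques. We do not determine the rate under uniform arrivals for every graph.

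### 6.2 Inexact Weights

**Theorem 3.** *For $0<\delta\le1$, let*

$$M=\sup_{0<\epsilon\le1}\min\Big\{T\epsilon,\ \sqrt{T\alpha_{d,\delta/\epsilon^2}}\Big\}.$$

*Then*

$$\frac{\operatorname{diam}\mathcal D}{12\sqrt d}\,M\ \le\ R^*_{T,\delta}(G)\ \le\ C\,d^{3/2}M\log(2nT/\delta).$$

*For fixed $d$ and $T\ge n$, the quantity $M$ is of order $\sqrt{\alpha T}+\min\{T\sqrt\delta,\sqrt{nT}\}$.*

*Proof.* See Appendix G.

Thus, in fixed dimension, an error of $\alpha/T$ in the squared lengths costs nothing beyond logarithms. The kernel need not be known either.

**Corollary 1.** *Fix $d$.*

*(a) If (1) holds with an unknown $\rho>0$, regret $\tilde O(\sqrt{\alpha T})$ is achievable.*

*(b) If the weights are an unknown strictly decreasing function of distance, regret $\tilde O(\sqrt{\alpha T}+T^{3/4})$ is achievable.*

*Proof.* See Appendix G. We do not claim that the exponent $3/4$ is optimal.

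### 6.3 Comparison with Gob.Lin and GraphUCB

The network regret stated for GraphUCB is $\tilde O(\Psi d\sqrt{nT})$, where $\Psi\to1$ as $T\to\infty$ [23]. No guarantee based on smoothness alone can improve the order $\sqrt{nT}$ at large horizons.

To see this, fix the weights and any positive bound on either the Laplacian quadratic form or the quantities $\|\Delta_i\|=\|\sum_j\mathcal L_{ij}\theta_j\|$ of [23], where $\mathcal L$ is the random-walk Laplacian. The resulting class contains every $\Theta$ whose vectors are sufficiently short. Lemma 6 in Appendix F, applied to all $n$ users, then forces regret $\frac18\operatorname{diam}(\mathcal D)\sqrt{nT}$ for large $T$. This also applies to the smoothness classes used by Gob.Lin. Under (1), Theorem 1 improves this order by a factor of $\sqrt{n/\alpha}$ in fixed dimension, up to logarithms.

A simpler way to use (1) is to cover $G$ by cliques and treat each clique as a rigid body. This can be far weaker. A random graph with edge probability $1/2$ needs order $n/\log n$ cliques, while its independence number is $O(\log n)$.

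## 7 Results on Graph Models

Let $\vartheta$ denote the Lovász number of $G$.

**Proposition 1.**

*(a) Every graph satisfies $\alpha\le\alpha_d\le\min\{2^{d-1}\alpha,\ d\vartheta\}$ and $\alpha_{d,1/2}\le5^d\alpha$.*

*(b) There is an absolute constant $c>0$ such that, whenever $4$ divides $d$, some graph on $2^d$ users has $\alpha_d\ge(1+c)^d\alpha$.*

*(c) With probability at least $1-1/n$, an Erdős–Rényi graph with edge probability $p$ satisfies $\alpha_d\le Cd(\log n+d\log 2d)/p$.*

*Proof.* See Appendix H.

By (a), the regret is at most $\tilde O(d^{5/2}\sqrt{\vartheta T})$, and $\vartheta$ can be computed by semidefinite programming. By (b), the independence number can underestimate the regret by a power of $n$ already in dimension $\log_2n$. So the passage from $\alpha$ to $\alpha_d$ is necessary.

By (c), RBF weights on an Erdős–Rényi edge set give regret $\tilde O(d^3\sqrt{T/p})$, even if the preferences are chosen after the graph. For constant $p$ and $d$, the whole network therefore costs as much as one user, up to logarithms.

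## 8 Conclusion

When edge weights are RBF similarities of the true preferences, they reduce the effective number of users to $\alpha_d(G)$, which in fixed dimension is the independence number up to a constant. The gain comes from rigidity and does not require neighbours to be similar. It remains open to attain this regret in polynomial time, to find the exact dependence on $d$, and to characterize every graph under uniform arrivals.

## References

[1] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.

[2] E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen. On the estimation of latent distances using graph distances. arXiv:1804.10611.

[3] L. Asimow, B. Roth. The rigidity of graphs. *Trans. AMS*, 1978.

[4] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

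[5] I. Benjamini, E. Tzalik. Determining a points configuration from a subset of the pairwise distances. arXiv:2208.13855.

[6] C. Borcea, I. Streinu. The number of embeddings of minimally rigid graphs. *Discrete Comput. Geom.*, 2004.

[7] N. Cesa-Bianchi, C. Gentile, G. Zappella. A gang of bandits. *NeurIPS*, 2013.

[8] V. Dani, J. Díaz, T. Hayes, C. Moore. Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

[9] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[10] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[11] P. Frankl, V. Rödl. Forbidden intersections. *Trans. AMS*, 1987.

[12] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. Comput.*, 1995.

[13] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

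[14] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[15] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.

[16] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. *NeurIPS*, 2011.

[17] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.

[18] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[19] H. Saber, P. Ménard, O.-A. Maillard. Optimal strategies for graph-structured bandits. arXiv:2007.03224.

[20] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. arXiv:2308.01744.

[21] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[22] S. Wu, A. Amini. Laplacian kernelized bandit. arXiv:2601.00461.

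[23] K. Yang, X. Dong, L. Toni. Laplacian-regularized graph bandits: algorithms and theoretical analysis. *AISTATS*, 2020.

## Appendix A

**Proof of Lemma 1.** We use the Motzkin–Straus theorem [18] in the following form. If a graph has independence number at most $k$, then two independent draws from any distribution on its vertices are equal or adjacent with probability at least $1/k$.

Call anchors $a=(i,z)$ and $b=(j,z')$ in the support of $\nu$ *linked* if $i=j$, or if $i\sim j$ and

$$|\langle z-\theta_i,z'-\theta_j\rangle|>2\tau .$$

A pairwise unlinked family involves distinct users. Its unit vectors $(z-\theta_i)/\|z-\theta_i\|$ satisfy (2) with $\kappa=2\tau/\zeta^2$, so it has at most $k$ members. Hence independent $a,b\sim\nu$ are linked with probability at least $1/k$.

Every linked pair satisfies

$$\chi(a,b)+\chi(a^\circ,b)+\chi(a,b^\circ)\ge1.\tag{3}$$

If $i=j$, this holds because $z'\ne\theta_i$. If $i\sim j$, use the identity

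$$\|z-z'\|^2-\|z-\theta_j\|^2-\|\theta_i-z'\|^2+\|\theta_i-\theta_j\|^2=-2\langle z-\theta_i,z'-\theta_j\rangle .$$

If all three terms in (3) vanished, all four squared distances would be within $\tau$ of $q_{ij}$. The inner product would then have absolute value at most $2\tau$, a contradiction.

Let $\beta=\max_i\mathbb E_{b\sim\nu}\,\chi((i,\theta_i),b)$. True anchors do not conflict with each other. So if $\beta\ge1/(5k)$, a true anchor satisfies the claim.

Otherwise, take $a,b\sim\nu$ independently. Since $\chi$ is symmetric, both $\mathbb E\chi(a^\circ,b)$ and $\mathbb E\chi(a,b^\circ)$ are at most $\beta$. Taking expectations in (3) gives $\mathbb E\chi(a,b)\ge1/k-2\beta$. Therefore

$$\mathbb E\big[\chi(a,b)-2\chi(a,b^\circ)\big]\ge\frac1k-4\beta\ge\frac1{5k},$$

and some $a$ in the support satisfies the claim. ∎

## Appendix B

**Proof of Lemma 2.** For an anchor $a=(i,z)$, let $S_j(a)$ be the set of positions of user $j$ that do not conflict with $a$. It is the sphere with centre $z$ and squared radius $q_{ij}$ if $i\sim j$ or $i=j$, where $q_{jj}=0$. Otherwise it is $\mathbb R^d$.

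Each sphere is the preimage of an affine hyperplane under $z\mapsto(z,\|z\|^2)\in\mathbb R^{d+1}$. So, starting from $\mathbb R^d$, intersection with spheres can strictly shrink a set at most $d+1$ times while keeping it nonempty.

*Construction.* Put $\lambda=1/(40k)$. We maintain a finite collection of triples $(j,Z,w)$, where $Z\not\subseteq\{\theta_j\}$ and $w>0$ is a weight. Initially there is one triple $(j,\mathbb R^d,1)$ for each user.

At each step, choose a representative $z\in Z\setminus\{\theta_j\}$ for every triple. Let $\nu$ select the anchor $(j,z)$ of a triple with probability proportional to its weight. Append to the list the anchor $a$ given by Lemma 1 with $\tau=0$. Write $e_j=\chi(a,(j,\theta_j))$ and update every triple as follows.

- If $Z\subseteq S_j(a)$, replace it by $(j,Z,2^{e_j}w)$.
- Otherwise, replace it by $(j,Z,2^{e_j-1}w)$ and the *child* $(j,Z\cap S_j(a),\lambda2^{e_j}w)$. Discard the child if its set is contained in $\{\theta_j\}$.

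*The total weight decreases.* Let $b$ be the representative anchor of a triple. If $\chi(a,b)=1$, the second rule applies. So in every case the replacements have total weight at most

$$w\big(1-\tfrac12\chi(a,b)+\chi(a,b^\circ)+2\lambda\big).$$

By Lemma 1, each step multiplies the total weight by at most $1-\frac1{10k}+2\lambda=1-\frac1{20k}$. After $m$ steps the total weight is strictly less than $ne^{-m/(20k)}\le\lambda^{d+1}$.

*Every wrong position loses the vote.* Fix $j$ and $z\ne\theta_j$. Starting from $(j,\mathbb R^d,1)$, follow a triple whose set contains $z$. Move to the child exactly when $z\in S_j(a)$ and $Z\not\subseteq S_j(a)$. That child contains $z$, so it is not discarded, and there are at most $d+1$ such moves.

Each step multiplies the followed weight by $2^{e_j-\chi(a,(j,z))}$, with an extra factor $\lambda$ on a move to a child. The final weight is therefore at least $\lambda^{d+1}2^{c_j(\theta_j)-c_j(z)}$. It is also less than $\lambda^{d+1}$, so $c_j(z)>c_j(\theta_j)$. ∎

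## Appendix C

**Proof of Lemma 3.** We use the following form of Warren's bound [13, 21]. A family of $K$ real polynomials of degree at most $D\ge1$ in $v$ variables takes at most $(8eDK)^v$ sign vectors in $\{-,0,+\}^K$.

Assign to each $\Theta\in\mathcal V_0$ a list from Lemma 2. Its user labels $i_1,\dots,i_m$ can be chosen in at most $n^m$ ways. Fix the labels, and regard the positions $z_1,\dots,z_m$ as $md$ real variables.

*Rational candidates.* Fix a user $j$, and call an index $s$ *relevant* if $i_s=j$ or $i_s\sim j$. For a set $J=\{s_0,\dots,s_r\}$ of relevant indices with $0\le r\le d$, let $B$ be the matrix with columns $z_{s_l}-z_{s_0}$ for $1\le l\le r$. Put

$$f_l=\|z_{s_l}-z_{s_0}\|^2+q_{i_{s_0}j}-q_{i_{s_l}j}.$$

When $Q=\det(B^\top B)\ne0$, define the candidate

$$z_{j,J}=z_{s_0}+\tfrac12B(B^\top B)^{-1}f=P/Q .$$

For $r=0$ this means $Q=1$ and $z_{j,J}=z_{s_0}$. By Cramer's rule, $Q$ and the coordinates of $P$ are polynomials of degree at most $2d+1$. Subtracting the sphere equations shows that any point lying on all the spheres indexed by $J$, and in the affine hull of their centres, equals $z_{j,J}$.

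*The vector $\theta_j$ is a candidate.* Consider the relevant spheres that contain $\theta_j$. Any other point lying on all of them would have no more conflicts than $\theta_j$. By Lemma 2, this family is therefore nonempty and its intersection is $\{\theta_j\}$.

Reflecting $\theta_j$ through the affine hull of the centres preserves its distances to them. Hence $\theta_j$ lies in that hull. Choosing $J$ to index an affine basis among the centres gives $\theta_j=z_{j,J}$. This also proves the assertion in Remark 1.

*Counting.* For each pair $(j,J)$, consider the polynomials

- $Q$;
- $\|P-Qz_s\|^2-q_{i_sj}Q^2$, for each relevant $s$;
- $P_l-tQ$, for each coordinate $l$ and each $t\in(\epsilon/\sqrt d)\mathbb Z\cap[-1,1]$.

Their degrees are at most $4d+2$, and their total number satisfies

$$K\le n(m+1)^{d+1}\big(1+m+d(2\sqrt d/\epsilon+1)\big).$$

Their signs determine which candidates are defined and how many conflicts each has. Hence they identify, for every $j$, a candidate equal to $\theta_j$. They also locate each coordinate of that candidate in an interval of length at most $\epsilon/\sqrt d$.

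Two configurations with the same labels and signs are therefore within $\epsilon$ at every user. Keeping one configuration from each class gives

$$\log N(\mathcal V_0,\epsilon)\le m\log n+md\log\big(8e(4d+2)K\big).$$

Since $m\le C\alpha_d\,d\log(2n)$ and $\alpha_d\le n$, the claim follows. ∎

## Appendix D

**Proof of Lemma 4.** Let $\mathcal N\subset\mathbb B$ be an $h$-net of $\mathbb B$ with at most $(3/h)^d$ points. Round $\Theta\in\mathcal V_\delta$ to $\bar\Theta\in\mathcal N^n$. Each squared distance changes by at most $8h\le\delta$. We may therefore apply Lemma 1 to $\bar\Theta$ with $\tau=2\delta$ and $\zeta=2\epsilon$, for which $k=\alpha_{d,\delta/\epsilon^2}$.

Give weight one to each anchor $(j,z)$ with $z\in\mathcal N$ and $\|z-\bar\theta_j\|>2\epsilon$. There are at most $e^\Lambda$ such anchors. If there are none, any list will serve below.

Otherwise, repeatedly apply Lemma 1 to the normalized weights and append the resulting anchor $a$ to the list. Multiply the weight of each $b$ by

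$$2^{\chi(a,b^\circ)-\chi(a,b)}\le1-\tfrac12\chi(a,b)+\chi(a,b^\circ).$$

Each step multiplies the total weight by at most $1-1/(10k)$. After $m=\lceil10k\Lambda\rceil\le11k\Lambda$ steps, the total is less than one. Every weighted anchor then satisfies $c_j(z)>c_j(\bar\theta_j)$. So every minimizer of $c_j$ over $\mathcal N$ is within $2\epsilon+h$ of $\theta_j$.

All chosen anchors have positions in $\mathcal N$. Decoding each of the at most $e^{m\Lambda}$ such lists, with a fixed rule for ties, gives the required cover. ∎

## Appendix E

**Proof of Lemma 5.** *Estimation.* Put $g_t(\Theta')=\langle x_t,\theta'_{i_t}-\theta_{i_t}\rangle\in[-2,2]$ and

$$Z_t=\sum_{\Theta'\in\mathcal C}\exp\sum_{s\le t}\Big(\tfrac12\eta_sg_s(\Theta')-\tfrac14g_s(\Theta')^2\Big).$$

The normalized summands of $Z_{t-1}$ are the weights $w_t$. Conditionally on the past, $i_t$ and $x_t$, sub-Gaussianity and Jensen's inequality give

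$$\mathbb E[Z_t/Z_{t-1}]\le\sum_{\Theta'}w_t(\Theta')e^{-g_t(\Theta')^2/8}\le1-\tfrac1{16}\langle x_t,\hat\theta_t-\theta_{i_t}\rangle^2 .$$

We have $Z_0=|\mathcal C|$. The element of $\mathcal C$ within $\epsilon$ of $\Theta$ shows that $\mathbb E\log Z_T\ge-T\epsilon^2/4$. Taking logarithms and summing over $t$ yields

$$\mathbb E\sum_t\langle x_t,\hat\theta_t-\theta_{i_t}\rangle^2\le A:=16\log|\mathcal C|+4T\epsilon^2 .$$

*Arm selection.* Work in the span of $\mathcal D$, and let $H=\mathbb E_{p_t}[xx^\top]$. First-order optimality of $p_t$ gives, for every arm $x^*$,

$$\langle x^*,\hat\theta_t\rangle-\mathbb E_{p_t}\langle x,\hat\theta_t\rangle\le\big(d-\|x^*\|_{H^{-1}}^2\big)/\gamma .$$

Write $v=\theta_{i_t}-\hat\theta_t$ and take $x^*$ optimal for user $i_t$. By Cauchy–Schwarz, the conditional regret in round $t$ is at most

$$\frac{d-\|x^*\|_{H^{-1}}^2}{\gamma}+\|x^*\|_{H^{-1}}\|v\|_H+\|v\|_H\le\frac{d+1}{\gamma}+\frac\gamma2\|v\|_H^2 .$$

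Since $\|v\|_H^2=\mathbb E_{p_t}\langle x,v\rangle^2$, we obtain $R_T\le(d+1)T/\gamma+\gamma A/2$. Choosing $\gamma=\sqrt{2(d+1)T/A}$ proves the lemma. ∎

## Appendix F

For a unit vector $u$, let $\omega(u)=\max_{x,x'\in\mathcal D}\langle x-x',u\rangle$.

**Lemma 6.** *Let $S_1,\dots,S_k$ be disjoint groups of users. Suppose that arrivals are i.i.d., that each group has probability $\pi$, and that the noise is standard Gaussian. Fix unit vectors $u_1,\dots,u_k$ and $0<s\le\frac12\min\{1,(\pi T)^{-1/2}\}$. For $\sigma\in\{\pm1\}^k$, set $\theta_i=\sigma_lsu_l$ on $S_l$ and $\theta_i=0$ outside the groups. If the agent receives the same graph and weights for all $\sigma$, then for some $\sigma$,*

$$R_T\ge\tfrac14\,s\pi T\sum_l\omega(u_l).$$

*Proof.* Fix all signs except $\sigma_l$. By the chain rule, the two laws of the history have KL divergence at most $2s^2\pi T\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

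For a user in $S_l$, the two gaps of any arm are nonnegative and sum to $s\omega(u_l)$. Conditionally on such a user arriving in round $t$, the expected gap averaged over $\sigma_l$ is therefore at least $s\omega(u_l)/4$. Sum over $l$ and $t$, and average over $\sigma$. ∎

**Proof of Theorem 2.** Take a set $S$ of size $k=\alpha_d$ and vectors satisfying (2) with $\kappa=0$. Under a uniformly random common rotation,

$$\mathbb E\,\omega(u_i)\ge\operatorname{diam}(\mathcal D)\sqrt{2/(\pi_0d)}\ge\operatorname{diam}(\mathcal D)/\sqrt{2d},$$

where $\pi_0=3.14\ldots$ Fix a rotation for which the average of $\omega(u_i)$ over $S$ is at least the last value.

Use the singletons of $S$ as groups, with $\pi=1/k$ and $s=\frac12\min\{1,\sqrt{k/T}\}$. An edge has squared length $2s^2$, $s^2$ or $0$, according as two, one or none of its endpoints lie in $S$. The weights thus do not depend on $\sigma$, and Lemma 6 gives the theorem. ∎

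For Remark 2, let all the $u_l$ point along a diameter of $\mathcal D$, and take $\pi=g/n$ and $s=\frac12\sqrt{n/(gT)}$. No edge joins two different groups, so the weights again do not depend on $\sigma$. Section 6.3 uses the same choice with $g=1$ and $k=n$, for weights that are fixed in advance.

## Appendix G

**Proof of Theorem 3.** For the lower bound, fix $\epsilon$. Repeat the proof of Theorem 2 with $k=\alpha_{d,\delta/\epsilon^2}$ and $s=\frac12\min\{\epsilon,\sqrt{k/T}\}$. Report the same squared lengths $2s^2$, $s^2$ and $0$. Their errors are at most $2s^2\delta/\epsilon^2\le\delta$. Lemma 6 applies, and we take the supremum over $\epsilon$.

For the upper bound, note that $M\ge\sqrt T$. If $M\ge T/2$, use $R_T\le2T$. Otherwise put $\epsilon=2M/T$. Since $T\epsilon>M$, the definition of $M$ gives $\sqrt{T\alpha_{d,\delta/\epsilon^2}}\le M$. Lemmas 4 and 5 with $h=\delta/(8T)$ now give

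$$R_T\le C\sqrt d\,M\Lambda,\qquad\Lambda\le Cd\log(2nT/\delta).$$

Finally, fix $d$ and let $T\ge n$. The choices $\epsilon=1$ and $\epsilon=\sqrt\delta$ show that $M$ is at least both $\sqrt{\alpha T}$ and $\min\{T\sqrt\delta,\sqrt{nT}\}$. Conversely, Proposition 1(a) gives $\alpha_{d,\delta/\epsilon^2}\le5^d\alpha$ for $\epsilon\ge\sqrt{2\delta}$. Smaller values of $\epsilon$ contribute at most $\min\{T\sqrt{2\delta},\sqrt{nT}\}$. ∎

**Proof of Corollary 1.** Suppose that the agent can list $K$ vectors $q$, one of which is within $\delta$ of the true squared lengths on every edge. Take the union of their covers from Lemma 4, with $\epsilon=\sqrt{2\delta}$ and $h=\delta/8$. Lemma 5 and Proposition 1(a) give

$$R_T=\tilde O\Big(\sqrt{T(\alpha+\log K)}+T\sqrt\delta\Big).$$

In (a), the weights determine the squared lengths up to a common factor. Guess the largest one in $[0,4]$ to within $\delta=1/T$. This gives $K=O(T)$.

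In (b), the weights determine the order of the lengths. For each multiple of $\delta$ in $[0,4]$, guess how many edges have squared length at most that value. A correct guess determines every squared length to within $\delta$, and $\log K=O(\delta^{-1}\log 2n)$. Take $\delta=T^{-1/2}$. ∎

## Appendix H

**Proof of Proposition 1.** (a) Giving all users of an independent set the same vector shows that $\alpha\le\alpha_d$.

Now take vectors satisfying (2) with $\kappa=0$. Rotate them so that no coordinate vanishes, and change signs so that all first coordinates are positive. Vectors in the same orthant have positive inner product, so their users form an independent set. Hence $\alpha_d\le2^{d-1}\alpha$.

Lovász [15] shows that $\sum_{i\in S}\langle e,u_i\rangle^2\le\vartheta(G[S])\le\vartheta(G)$ for every unit vector $e$ whenever adjacent users have orthogonal unit vectors. Summing over an orthonormal basis gives $|S|\le d\vartheta$.

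The unit sphere is covered by at most $5^d$ open balls of radius $1/2$. Two unit vectors in the same ball have inner product greater than $1/2$. Hence $\alpha_{d,1/2}\le5^d\alpha$.

(b) Join two vectors in $\{\pm1\}^d$ when they are orthogonal, so that $\alpha_d=2^d$. Frankl and Rödl [11] prove that $\alpha\le(2-c')^d$ for an absolute constant $c'>0$ when $4$ divides $d$.

(c) Fix a $1/(8\sqrt d)$-net of the unit sphere with at most $(24\sqrt d)^d$ points, and put

$$k=\big\lceil4d\big(2\log n+d\log(24\sqrt d)\big)/p\big\rceil\ge8d .$$

If $\alpha_d\ge k$, round the vectors of some $k$ represented users to net points $v_i$. Adjacent users then satisfy $\langle v_i,v_j\rangle^2\le1/(16d)$.

For any $k$ unit vectors in $\mathbb R^d$,

$$\sum_{i,j}\langle v_i,v_j\rangle^2=\Big\|\sum_iv_iv_i^\top\Big\|_F^2\ge k^2/d .$$

The diagonal contributes $k\le k^2/(8d)$. The pairs below the threshold $1/(16d)$ contribute at most $k^2/(16d)$. So at least $k^2/(4d)$ unordered pairs exceed the threshold, and all of them must be non-edges. A union bound over the users and net points gives

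$$\mathbb P(\alpha_d\ge k)\le n^k(24\sqrt d)^{dk}e^{-pk^2/(4d)}\le n^{-k}\le1/n .\qquad∎$$
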